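# When rule weights are conditional probabilities in incomplete or unstable Bayesian knowledge bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian knowledge base (BKB) is built one weighted rule at a time, and each weight is meant as a conditional probability. Santos, Santos and Shimony justified this reading for BKBs that are stable, assignment complete and probabilistically complete. We show that stability can be deleted from their theorem. We then drop completeness, keeping only a local normalization of the weights. We ask for a *model*: a distribution that gives every inference its probability and satisfies the conditional probability equation of every rule. Call a BKB *aligned* if any two rules for the same variable have equal or conflicting antecedents. An aligned BKB, cyclic or not, has a model for every weighting if and only if every deterministic weighting is logically satisfiable. This condition is $\Pi_2^p$-complete, and we give an exact condition for strictly positive models as well. Stability guarantees a model if the BKB is aligned or its variables are binary, but a six-rule example shows that it does not in general. Finally, we characterize the BKBs that can be completed.

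*Keywords:* Bayesian knowledge bases; Conditional probability; Incompleteness; Cyclic rules; Knowledge acquisition

## 1. Introduction

An expert who attaches the number 0.8 to an if-then rule usually means that the conclusion has probability 0.8 given the premises. Rules are collected over time, and some are never supplied. One would like to know, at each stage, that a single distribution gives all the numbers collected so far their intended meaning.

In a Bayesian network [13], acyclicity provides this guarantee, also when the tables have context-specific structure [3]. Contingent networks and partition-based models [10,11] let the order of the variables depend on the context, but they still specify a distribution for every variable in every context. With unrestricted cycles, no distribution need agree with the tables [2]. The complexity of such compatibility questions is studied in [4].

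Bayesian knowledge bases (BKBs) [15] allow both missing rules and cycles. Their probabilities are computed by multiplying weights along inferences, and Rosen, Shimony and Santos [14] studied distributions that agree with these products. Whether the weights are then conditional probabilities is a separate question. Santos, Santos and Shimony [16, Theorem 3.13] proved that they are if the BKB is stable, assignment complete and probabilistically complete. They argued informally that stability is enough at incomplete stages too. They also asked when a BKB can be completed, and gave a necessary condition.

Conditional probability constraints have also been studied without the product constraints. Gilio and Ingrassia [5] reduce the coherence of a whole box of assessments to that of its vertices. Adams [1] and Goldszmidt and Pearl [6] characterize the consistency of nearly certain rules by a tolerance condition. Lukasiewicz [9] proves satisfiability for constraints that form a tree. In a BKB, the distribution must also give the prescribed value to each of possibly exponentially many inferences.

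In this paper, we ask when one distribution, called a model, meets both kinds of constraints. Our main result is a necessary and sufficient condition for an aligned BKB to have a model under all locally normalized weightings. Alignment means that rules for the same variable have equal or conflicting antecedents, as they do when they are drawn from tables or decision trees. Neither stability nor completeness is assumed, and the conclusion covers rules on cycles and rules whose alternatives have no weights.

For locally normalized weights, we then confirm the informal claim of [16] for aligned BKBs and for binary BKBs, and refute it in general. For arbitrary BKBs, we remove stability from the theorem of [16] and answer the completability question. We also show that the three hypotheses of that theorem force the variable graph to be acyclic, so that it applies only to Bayesian networks.

Section 2 gives the definitions. Sections 3.1 and 3.2 prove the exact condition, Section 3.3 treats stable BKBs, and Section 3.4 treats complete and completable ones.

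## 2. Bayesian knowledge bases

Fix finitely many random variables (rvs), each rv $A$ having a finite set of values $r(A)$. A *literal* is an expression $A=a$. An *assignment* is a set of literals with at most one for each rv. Two assignments *conflict* if they give some rv different values. Let $\Omega$ be the set of complete assignments. We identify an assignment $u$ with the event $\{x\in\Omega:u\subseteq x\}$.

**Definition 2.1.** A *rule* $R$ *for* $A$ consists of an assignment $\mathrm{ant}(R)$ not involving $A$, a literal $\mathrm{con}(R)$ on $A$, and a weight $P(R)\ge0$. It is *active* at $x\in\Omega$ if $\mathrm{ant}(R)\subseteq x$.

**Definition 2.2.** A *BKB* is a finite set $B$ of rules such that

- distinct rules with the same consequent have conflicting antecedents, and
- for all $A$ and $x$, the rules for $A$ active at $x$ have total weight at most 1.

$B$ is *saturated* if this total equals 1 whenever these rules include one for every value of $A$. A *weighting* of $B$ is any choice of weights for its rules that makes it a saturated BKB.

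The two conditions are equivalent to [16, Definition 2.4], since assignments that do not conflict pairwise have a common extension. Saturation is the local normalization mentioned above. It says precisely that, for all $A$ and $x$, the weights of the active rules extend to a distribution on $r(A)$. Some such condition is unavoidable: the two values of a binary rv cannot both have probability $1/4$. We never add values to $r(A)$ to absorb missing mass.

**Definition 2.3.** An *inference* is a set $I\subseteq B$ that can be listed as $R_1,\dots,R_k$, where the $R_i$ are rules for distinct rvs and
$$\mathrm{ant}(R_i)\subseteq\{\mathrm{con}(R_1),\dots,\mathrm{con}(R_{i-1})\}.$$
We write $V(I)$ for its set of consequents and $P(I)=\prod_{R\in I}P(R)$. A rule is *grounded* if it belongs to an inference.

$B$ is *assignment complete* if every $x\in\Omega$ equals $V(I_x)$ for an inference $I_x$. This inference is unique, since each literal is the consequent of at most one rule active at $x$. If also $\sum_xP(I_x)=1$, then $B$ is *probabilistically complete*.

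**Definition 2.4.** A *chain* is a sequence of rules $R_1,\dots,R_n$ with $\mathrm{con}(R_i)\in\mathrm{ant}(R_{i+1})$. It *leads* from each literal of $\mathrm{ant}(R_1)$ to $\mathrm{con}(R_n)$. $B$ is *stable* if no chain leads from a literal to a literal on the same rv.

**Definition 2.5.** A *model* of $B$ is a distribution $p$ on $\Omega$ such that
$$p(V(I))=P(I)\quad\text{for every inference }I,\tag{1}$$
$$p(\mathrm{ant}(R)\cup\{\mathrm{con}(R)\})=P(R)\,p(\mathrm{ant}(R))\quad\text{for every }R\in B.\tag{2}$$
It is *positive* if $p(x)>0$ for all $x$.

Eq. (2) says that $P(R)=p(\mathrm{con}(R)\mid\mathrm{ant}(R))$ whenever the right side is defined. It is defined for all rules in a positive model. By (1), it is also defined for all grounded rules when the weights are positive.

**Theorem 2.1** (Santos, Santos and Shimony [16], Theorem 3.13). *If $B$ is stable, assignment complete and probabilistically complete, then $p(x)=P(I_x)$ satisfies (2).*

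## 3. Semantics

We first separate the part of (2) that follows from (1) from the part that does not. We then decide when the mass left unspecified by the inferences can be placed so that the second part holds too.

### 3.1. Properties of aligned knowledge bases

**Definition 3.1.** $B$ is *aligned* if any two rules for the same rv have equal or conflicting antecedents. A *block* $g$ is a maximal nonempty set of rules for one rv $A_g$ with one antecedent $\mathrm{ant}(g)$. Its *options* are the sets $\{a\}$, one for each consequent $A_g=a$ in $g$, together with the set of remaining values if that is nonempty.

Throughout this subsection $B$ is aligned. The options of $g$ partition $r(A_g)$. A weighting is the same as an arbitrary choice of a distribution $w_g$ on the options of each block. Call it *strict* if every $w_g(o)$ is positive.

**Definition 3.2.** A *policy* $\sigma$ chooses an option $\sigma(g)$ of every block. It *selects* a rule if it chooses that rule's option. We say that $x\in\Omega$ *obeys* $\sigma$ at $g$ if $x(A_g)\in\sigma(g)$, and that $x$ *satisfies* $\sigma$ if it obeys $\sigma$ at every block active at $x$.

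Policies correspond to the weightings in which every weight is 0 or 1.

**Definition 3.3.** A block $g$ is *supported* at $x$ if $\mathrm{ant}(g)\subseteq V(I)\subseteq x$ for some inference $I$. Let $S_g$ be the event that $g$ is supported, and $U_g$ the event that it is active but not supported.

Given $\sigma$, we chain forward from $V=\emptyset$. While some unvisited block $g$ has $\mathrm{ant}(g)\subseteq V$, visit it, and if $\sigma$ selects one of its rules, add that rule's consequent to $V$. Distinct blocks for one rv have conflicting antecedents. Hence, by induction, $V$ remains an assignment and at most one block is visited for each rv.

**Notation.** $V(\sigma)$ is the final value of $V$, and $T(\sigma)$ is the set of visited blocks. Neither depends on the order of the visits. The *cell* $C(\sigma)$ is the set of $x$ that obey $\sigma$ at every block of $T(\sigma)$.

A *box* is a product $D=\prod_AD_A$ of nonempty sets $D_A\subseteq r(A)$. Each cell $C(\sigma)$ is a box whose members contain $V(\sigma)$. Every $x$ lies in a cell, namely that of the policy it obeys at all blocks.

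**Lemma 3.1.** *Let $x\in C(\sigma)$.*

*(a) An inference $I$ has $V(I)\subseteq x$ if and only if $\sigma$ selects all its rules.*

*(b) A block $g$ is supported at $x$ if and only if $g\in T(\sigma)$.*

**Proof.** If $\sigma$ selects all rules of $I$, induction along the listing gives $V(I)\subseteq V(\sigma)\subseteq x$. Conversely, let $V(I)\subseteq x$, and suppose that $R_1,\dots,R_{i-1}$ are selected. Then $\mathrm{ant}(R_i)\subseteq V(\sigma)$, so $x$ obeys $\sigma$ at the block of $R_i$. Since $\mathrm{con}(R_i)\in x$, the rule $R_i$ is selected. This proves (a).

In particular, $V(I)\subseteq x$ implies $V(I)\subseteq V(\sigma)$. The rules used in forward chaining form an inference with consequents $V(\sigma)$. Hence $g$ is supported at $x$ exactly when $\mathrm{ant}(g)\subseteq V(\sigma)$, which gives (b). $\square$

For a fixed weighting and a distribution $p$, let $\delta(p)$ be the vector with coordinates
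$$\delta_{g,o}(p)=p(U_g\cap\{A_g\in o\})-w_g(o)\,p(U_g),$$
where $o$ ranges over the options of $g$.

**Lemma 3.2.** *A distribution $p$ satisfying (1) is a model if and only if $\delta(p)=0$.*

**Proof.** Fix $g$ and $R\in g$. For $x\in S_g$, take a supporting inference and keep only the rules reached by tracing backward from $\mathrm{ant}(g)$. They form an inference $J$. Each literal has at most one active rule, so $J$ is determined by $x$, and every $y\supseteq V(J)$ gives the same $J$. Thus $S_g$ is a disjoint union of such events $V(J)$.

No such $J$ contains a rule for $A_g$. By alignment that rule would belong to $g$. Its consequent would then be derived after all of $\mathrm{ant}(g)$, and the backward trace would not reach it. Hence $J\cup\{R\}$ is an inference. Applying (1) to $J$ and $J\cup\{R\}$ and summing over $J$ gives
$$p(S_g\cap\{\mathrm{con}(R)\})=P(R)\,p(S_g).$$
Therefore (2) holds for $R$ exactly when $\delta_{g,o}(p)=0$ for the option $o$ of $R$. The remaining option adds no condition, because $\sum_o\delta_{g,o}(p)=0$. $\square$

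The cancellation in this proof is that of [16, Theorem 3.7].

### 3.2. Conditional probabilities

The following two conditions involve only the rules, not their weights. The second adapts the tolerance of [1,6] to unsupported blocks.

**Definition 3.4.** An aligned BKB is *solvable* if every policy is satisfied by some $x\in\Omega$.

**Definition 3.5.** An aligned BKB is *tolerant* if the following holds for every policy $\tau$ and every nonempty set $G$ of blocks, each having $U_g\ne\emptyset$. There is $y\in\Omega$ such that $G(y)=\{g\in G:y\in U_g\}$ is nonempty and $y$ obeys $\tau$ at every block of $G(y)$.

**Theorem 3.3.** *Let $B$ be aligned.*

*(a) Every weighting of $B$ has a model if and only if $B$ is solvable.*

*(b) Every strict weighting of $B$ has a positive model if and only if $B$ is solvable and tolerant.*

*If $B$ is not solvable, then some strict weighting has no model.*

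Necessity uses the small-error argument of Adams [1]. Sufficiency uses duality, in the spirit of Hart and Schmeidler's proof that correlated equilibria exist [8]. To respect (1), we choose options at random on the blocks reached by forward chaining, and let the dual vector choose them on the others.

**Proof.** ($\Rightarrow$) Let there be $m$ blocks, and fix a policy $\tau$ and $\varepsilon>0$ with $m\varepsilon<1$. Take a strict weighting with $w_g(\tau(g))\ge1-\varepsilon$ for all $g$, and suppose it has a model $p$. By (2), each block is active and disobeyed with probability at most $\varepsilon$. So some $x$ satisfies $\tau$. This proves the necessity of solvability and the last assertion.

Suppose that $p$ is positive, and let $G$ be as in Definition 3.5. Then $U=\bigcup_{g\in G}U_g$ has positive probability. By Lemma 3.2, for each $g\in G$, the points of $U_g$ that disobey $\tau$ at $g$ have probability at most $\varepsilon p(U)$. These sets cannot cover $U$, so $B$ is tolerant.

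($\Leftarrow$) Fix a weighting and put $\mu(\sigma)=\prod_gw_g(\sigma(g))$. Let $K$ be the set of all mixtures
$$p=\sum_\sigma\mu(\sigma)\,q_\sigma,\qquad q_\sigma\text{ a distribution on }C(\sigma).$$
The rules of an inference $I$ lie in distinct blocks, so a policy drawn from $\mu$ selects them all with probability $P(I)$. By Lemma 3.1(a), every $p\in K$ satisfies (1). By Lemma 3.2, it suffices for (a) to show that the polytope $\delta(K)$ contains 0.

Let $\lambda=(\lambda_{g,o})$ be any vector. Write $o_g(x)$ for the option of $g$ containing $x(A_g)$, and set
$$\varphi(x)=\sum_{g:\,x\in U_g}\Big(\lambda_{g,o_g(x)}-\sum_ow_g(o)\lambda_{g,o}\Big).\tag{3}$$
Then $\langle\lambda,\delta(p)\rangle=\sum_xp(x)\varphi(x)$. Let $\tau(g)$ be an option minimizing $\lambda_{g,o}$.

For each $\sigma$, solvability gives a point $x_\sigma$ satisfying the policy that equals $\sigma$ on $T(\sigma)$ and $\tau$ elsewhere. By induction along the forward chaining, every block of $T(\sigma)$ is active at $x_\sigma$. Hence $x_\sigma\in C(\sigma)$. By Lemma 3.1(b), a block with $x_\sigma\in U_g$ lies outside $T(\sigma)$, so $o_g(x_\sigma)=\tau(g)$. Every term of (3) is therefore nonpositive, and
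$$\varphi(x_\sigma)\le0.\tag{4}$$
Taking $q_\sigma$ to be the point mass at $x_\sigma$ gives $p\in K$ with $\langle\lambda,\delta(p)\rangle\le0$. Thus no hyperplane strictly separates 0 from $\delta(K)$, and (a) follows.

Now let the weighting be strict and $B$ also tolerant. We claim that 0 is in the relative interior of $\delta(K)$. Otherwise there is $\lambda$ such that $\langle\lambda,\delta(p)\rangle$ is nonnegative on $K$ and not identically zero. Let $G$ consist of the blocks for which $U_g\neq\emptyset$ and $\lambda_{g,o}$ is not constant in $o$. Only these blocks contribute to (3), so $G\neq\emptyset$.

Apply tolerance to $G$ and the minimizing policy $\tau$. Since the weighting is strict, the resulting point $y$ has $\varphi(y)<0$. Choose $\sigma$ with $y\in C(\sigma)$, and replace $x_\sigma$ by $y$ in the mixture above. As $\mu(\sigma)>0$, we obtain $\langle\lambda,\delta(p)\rangle<0$, a contradiction.

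Let $p_0\in K$ use the uniform distribution on every cell. It is positive, since the cells cover $\Omega$. By the claim, there are $\eta>0$ and $p_1\in K$ with $\delta(p_1)=-\eta\,\delta(p_0)$. Then $(p_1+\eta p_0)/(1+\eta)$ is a positive model. $\square$

For example, take binary rvs and the two rules $X=1\Rightarrow Y=1$ and $Y=1\Rightarrow X=1$. The point $(0,0)$ satisfies every policy. For tolerance with both blocks, use $(1,0)$ if the policy chooses $Y=0$. Otherwise use $(0,1)$ if it chooses $X=0$, and $(1,1)$ if it does not. A single block is trivially tolerated. So all weights in $(0,1)$ admit a positive model, although the rules form a cycle.

**Theorem 3.4.** *Deciding whether every weighting of an aligned BKB has a model is $\Pi_2^p$-complete, even if all rvs are binary and all rules are grounded.*

**Proof.** Membership follows from Theorem 3.3(a). For hardness we reduce from deciding $\forall X\,\exists Y\,\Phi(X,Y)$, where $\Phi$ is in 3-CNF without tautological clauses [17]. For each clause $c$, let $f_c$ be the assignment to its variables that falsifies it.

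Use the rvs $X_i$ and $Y_j$, two rvs $E,F$, and two rvs $L_c,M_c$ for each clause. Create the following blocks, each with a rule for both values.

| rv | Antecedents of its blocks |
|---|---|
| $E$, $F$, $X_i$ | $\emptyset$ |
| $Y_j$ | $\{E=1\}$ and $\{E=0,F=1\}$ |
| $L_c$ | $\{E=1\}$, and $f_c\cup\{E=0,M_c=b\}$ for $b=0,1$ |
| $M_c$ | $\{F=1\}$, and $f_c\cup\{F=0,L_c=b\}$ for $b=0,1$ |

This BKB is aligned. If $E=1$, any values of the other rvs can be derived in the order $F,X,Y,L,M$. If $E=0$ and $F=1$, the order $X,Y,M,L$ works. Hence every rule is grounded, and every policy is satisfiable unless it chooses $E=F=0$.

Consider a policy choosing $E=F=0$. If its choice of $X$ extends to a solution of $\Phi$, that solution activates no block for $Y_j$, $L_c$ or $M_c$, so the policy is satisfiable. Conversely, suppose some choice of $X$ has no such extension. Take a policy making that choice, with $E=F=0$, whose blocks containing $f_c$ demand $L_c=M_c$ and $M_c=1-L_c$. Every $Y$ falsifies some clause, so this policy is not satisfiable. $\square$

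### 3.3. Stability without completeness

Stability can be tested in polynomial time [16, Algorithm 3.1]. We now show that it implies both conditions of Theorem 3.3. Call a block *open* in a box if it is active at some point of the box.

**Lemma 3.5.** *Let $B$ be aligned and stable, $\tau$ a policy, and $G$ a set of blocks. Call a box $D$ good if some block of $G$ is open in $D$, and $\tau(g)\cap D_{A_g}\ne\emptyset$ for every $g\in G$ open in $D$. Then every good box contains a good box consisting of one point.*

**Proof.** Repeatedly delete a value from some $D_A$ with $|D_A|\geq 2$, or replace such a $D_A$ by one of its values, as long as the box stays good. Let $D$ be the final box, and suppose it is not a point.

Take any $A$ with $|D_A|\ge2$ and any $a\in D_A$. If $A=a$ belonged to the antecedent of every open block of $G$, none of these would be a block for $A$, and we could replace $D_A$ by $\{a\}$. So deleting $a$ leaves some block of $G$ open. Since the deletion destroys goodness, there is an open block $g_a\in G$ for $A$ with
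$$\tau(g_a)\cap D_A=\{a\}.$$

Let $a,a'\in D_A$ be distinct. The block $g_a$ contains a rule with consequent $A=a$ or $A=a'$. Otherwise both values would lie in its option of remaining values, whereas $\tau(g_a)$ separates them. The same holds for $g_{a'}$.

These two blocks are distinct. By alignment, their antecedents contain literals $Z=z$ and $Z=z'$ with $z\ne z'$. Both blocks are open, so $z,z'\in D_Z$. Call $(Z,\{z,z'\})$ a predecessor of $(A,\{a,a'\})$. From *each* literal of the predecessor, a rule leads to *one* of $A=a$ and $A=a'$.

Every such pair has a predecessor, and there are finitely many pairs, so some of them form a cycle. Following rules once around this cycle gives a chain from a literal to a literal on the same rv. This contradicts stability. $\square$

**Theorem 3.6.** *If $B$ is aligned and stable, then every weighting has a model, and every strict weighting has a positive model.*

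**Proof.** We may assume $B\neq\emptyset$. Lemma 3.5, applied to all blocks and $D=\Omega$, shows that $B$ is solvable.

Let $G$ and $\tau$ be as in Definition 3.5. Choose $g_0\in G$, a point $x\in U_{g_0}$, and $\sigma$ with $x\in C(\sigma)$. Put $D=C(\sigma)$ and $G'=G\setminus T(\sigma)$. By Lemma 3.1(b), $g_0\in G'$, and $g_0$ is open in $D$.

If $g\in G'$ is open in $D$, its antecedent does not conflict with $V(\sigma)$. By alignment no block for $A_g$ is visited, so $D_{A_g}=r(A_g)$. Thus $D$ is good for $G'$ and $\tau$, and Lemma 3.5 gives a good point $y\in D$. By Lemma 3.1(b), the blocks of $G'$ active at $y$ are exactly those of $G(y)$. Hence $B$ is tolerant, and Theorem 3.3 applies. $\square$

A model can also be sampled efficiently, using the method of Papadimitriou and Roughgarden for correlated equilibria [12]. We need the following property of the ellipsoid method [7, Section 6.5]. If an infeasible system of rational linear inequalities, each of polynomial encoding length, has a polynomial-time separation oracle, then an infeasible subsystem can be found in polynomial time.

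**Proposition 3.7.** *Given an aligned, stable, saturated BKB with rational weights, one can sample exactly from one of its models in expected polynomial time.*

**Proof.** Draw $\sigma$ from $\mu$. Writing $\delta(x)$ for $\delta$ of the point mass at $x$, consider the system
$$\langle\lambda,\delta(x)\rangle\ge1\qquad(x\in C(\sigma)).$$
By (4), every $\lambda$ violates the inequality of $x_\sigma$. The shrinking procedure of Lemma 3.5 finds $x_\sigma$ in polynomial time. We can therefore find polynomially many points of $C(\sigma)$ whose inequalities are infeasible.

By separation, 0 is a convex combination of their vectors $\delta(x)$. Linear programming gives a distribution $q_\sigma$ on these points with $\delta(q_\sigma)=0$. Draw $x$ from $q_\sigma$. The resulting law $p$ lies in $K$ and has $\delta(p)=0$. $\square$

For binary rvs, alignment can be dropped.

**Theorem 3.8.** *Every stable, saturated BKB on binary rvs has a model. It has a positive model if all weights lie in $(0,1)$.*

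**Proof.** Define a graph $\Gamma$ on the rvs, with an arc $Z\to A$ when both literals on $Z$ occur in antecedents of rules for $A$. Given a path in $\Gamma$ from $Z$ to $Y$, a chain leads from either literal on $Z$ to some literal on $Y$. Indeed, at each arc a rule is available for whichever literal has been reached.

Stability now has two consequences. First, $\Gamma$ is acyclic. Second, if $R$ is a rule for $A$, no rv $Z$ in $\mathrm{ant}(R)$ is a descendant of $A$. Otherwise $R$, followed by a chain from $\mathrm{con}(R)$ to a literal on $Z$, would violate stability.

Let $v$ assign the parents of $A$ in $\Gamma$. The rules for $A$ whose antecedents do not conflict with $v$ have pairwise nonconflicting antecedents, since any conflict would be on a parent. They are therefore all active at one point. By saturation, their weights extend to a distribution $k_A(\cdot\mid v)$. Take it uniform if there are no such rules. Let $p$ be the Bayesian network on $\Gamma$ with these tables.

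Given all its nondescendants, $A$ has law $k_A(\cdot\mid v)$. Those rvs determine whether $R$ is active, and if it is, $k_A(\cdot\mid v)$ gives $\mathrm{con}(R)$ probability $P(R)$. This proves (2).

On the event $V(I)$, the factors of the rvs in $V(I)$ have constant product $P(I)$. The other factors sum to 1 when their rvs are eliminated in reverse topological order. This proves (1). If all weights lie in $(0,1)$, every table entry is positive. $\square$

The restrictions in these theorems cannot simply be omitted.

**Proposition 3.9.** *There is a stable, saturated BKB with two ternary rvs and six rules that has no model, although each of its 0/1 weightings has one.*

**Proof.** Let $r(X)=r(Y)=\{0,1,2\}$, and take these rules.

| Rule | Rule | Weight of each |
|---|---|---|
| true $\Rightarrow X=0$ | true $\Rightarrow Y=0$ | $1/2$ |
| $Y=0\Rightarrow X=2$ | $X=0\Rightarrow Y=2$ | $1/10$ |
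| $Y=1\Rightarrow X=2$ | $X=1\Rightarrow Y=2$ | $2/5$ |

The BKB is stable because the value 2 occurs in no antecedent. It is saturated because the value 1 has no rule.

Suppose $p$ is a model, and write $p_{ij}=p(X=i,Y=j)$. By (1), $p(X=0)=p(Y=0)=1/2$, $p_{00}=1/4$ and $p_{02}=1/20$. Hence $p_{01}=1/5$. By (2), $p_{21}\ge\frac25(p_{01}+p_{21})$, so $p_{21}\ge2/15$. Symmetrically, $p_{12}\ge2/15$. But
$$p_{21}+p_{12}\le p(X\ne0,Y\ne0)=\tfrac14<\tfrac4{15},$$
a contradiction.

For a 0/1 weighting, a point mass satisfying (2) also satisfies (1), by induction along each inference. If both rules in the first row have weight 0, use the point $(2,2)$. Otherwise, by symmetry, let true $\Rightarrow X=0$ have weight 1, so that the other rules for $X$ have weight 0. Set $X=0$. Give $Y$ the value of its active rule of weight 1, or the value 1 if there is none. $\square$

Grounding the rules does not remove this obstruction. Add binary rvs $E,F$, each with unconditional rules of weight $\varepsilon$ for the value 1 and $1-\varepsilon$ for the value 0. Add $E=0$ to the antecedents of the rules for $X=2$, and $F=0$ to those for $Y=2$. Finally add $E=1\Rightarrow X=1$ and $F=1\Rightarrow Y=1$, each of weight $1/4$. The result is stable and saturated, and all its rules are grounded. It has no model for small $\varepsilon>0$, since a limit point of models as $\varepsilon\to0$ would give a model of the six rules.

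### 3.4. Completeness without stability

In this subsection $B$ need not be aligned or binary. Its *rv graph* has an arc $Z\to A$ when $Z$ occurs in the antecedent of a rule for $A$. We first identify the scope of Theorem 2.1.

**Proposition 3.10.** *If $B$ is stable and assignment complete, its rv graph is acyclic.*

**Proof.** Let $Z=z$ belong to $\mathrm{ant}(R)$, and let $z'\ne z$. Extend $\mathrm{ant}(R)\cup\{\mathrm{con}(R)\}$ to a complete assignment and change $Z$ to $z'$. The inference of the resulting point contains a rule $R'\ne R$ with the same consequent. The two antecedents must conflict, and they can do so only on $Z$. So $Z=z'$ belongs to $\mathrm{ant}(R')$.

Thus, along any arc $Z\to A$, a rule leads from every literal on $Z$ to a literal on $A$. A cycle of arcs would violate stability. $\square$

**Definition 3.6.** An rv $A$ not assigned by $u$ is *ready* at $u$ if the antecedent of every rule for $A$ is contained in $u$ or conflicts with $u$. A *deadlock* is an incomplete assignment at which no rv is ready.

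**Lemma 3.11.** *An assignment complete BKB has no deadlock.*

**Proof.** Suppose $u$ is a deadlock. For each unassigned $A$, choose a rule $R_A$ for $A$ whose antecedent neither lies in $u$ nor conflicts with $u$. Complete $u$ to a point $x$ by adding the literals $\mathrm{con}(R_A)$.

Let $R$ be the first rule in the listing of $I_x$ whose consequent is outside $u$. Then $\mathrm{ant}(R)\subseteq u$, and $\mathrm{con}(R)=\mathrm{con}(R_A)$ for some $A$. These two rules are distinct, yet their antecedents do not conflict. This contradicts Definition 2.2. $\square$

Suppose $B$ has no deadlock. We build a tree of the kind used for partition-based models [10]. Its root is $\emptyset$. At each incomplete node $u$, choose a ready rv $A_u$ and create the children $u\cup\{A_u=a\}$ for $a\in r(A_u)$. The leaves are the points of $\Omega$.

Let $B_u$ be the set of rules for $A_u$ with antecedent contained in $u$. By readiness, these are exactly the rules for $A_u$ active at any given $x\supseteq u$. Any distributions $k_u$ on the sets $r(A_u)$ define a distribution $p$ on $\Omega$, by multiplication along paths.

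**Lemma 3.12.** *Suppose that $k_u$ gives $\mathrm{con}(R)$ probability $P(R)$ whenever $p(u)>0$ and $R\in B_u$. Then $p$ is a model.*

**Proof.** Let $R$ be a rule for $A$. The nodes with $A_u=A$ partition $\Omega$, and the event $\mathrm{ant}(R)$ is the union of those with $R\in B_u$. Summing over them gives (2).

Given an inference $I$, replace $k_u$ by the point mass at the value prescribed by $V(I)$ whenever $V(I)$ assigns $A_u$. This gives a distribution $p'$ concentrated on the event $V(I)$. We claim that $p(x)=P(I)p'(x)$ on this event.

Each rule of $I$ belongs to $B_u$ for the node $u$ on the path to $x$ that splits on its rv. If all inner nodes on the path have positive probability under $p$, the two sides agree factor by factor. Otherwise the first zero factor of $p(x)$ occurs at a node of positive probability, so it is also a factor of the right side. This proves the claim, and summing over $x$ gives (1). $\square$

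**Theorem 3.13.** *If $B$ is assignment complete and probabilistically complete, then $p(x)=P(I_x)$ is its unique model, whether or not $B$ is stable.*

**Proof.** By Lemma 3.11 the tree exists. By assignment completeness, each $B_u$ contains a rule for every value of $A_u$. Label the edges by the weights of these rules, and let $m(u)$ be the product of the labels from the root to $u$. Then $m(x)=P(I_x)$ at each leaf.

The children of $u$ have total mass at most $m(u)$. The root has mass 1, and so do the leaves together. Hence equality holds at every inner node, and the weights in $B_u$ sum to 1 whenever $m(u)>0$. Use them as $k_u$ at those nodes, and choose $k_u$ arbitrarily elsewhere. Then $p=m$, and Lemma 3.12 applies. Uniqueness follows from (1). $\square$

For aligned, saturated BKBs, this is a finite case of the results on partition-based models [10,11]. Lemma 3.11 allows different values of one rv to have unrelated antecedents.

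Following [16], call $B$ *assignment completable* if it is contained in an assignment complete BKB.

**Theorem 3.14.** *A BKB is assignment completable if and only if it has no deadlock. A saturated BKB without deadlock has a completion that is also probabilistically complete, and it has a model.*

**Proof.** ($\Rightarrow$) A deadlock remains one when rules are added. If new rvs are added too, extend it by arbitrary values for them. Now apply Lemma 3.11.

($\Leftarrow$) Build the tree. At each inner node $u$, add the rule $u\Rightarrow A_u=a$, with weight 0, for every $a$ that has no rule in $B_u$. An old rule with this consequent has an antecedent conflicting with $u$, by readiness. Distinct nodes that split on the same rv also conflict. The result is thus a BKB, and the rules along the path to any $x$ form an inference with consequents $x$.

If $B$ is saturated, extend the weights of $B_u$ to a distribution $k_u$, and give the new rules the weights $k_u(a)$ instead. The completion is then probabilistically complete, and Lemma 3.12 gives a model of $B$. $\square$

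### 3.5. Discussion

The hypotheses of Theorems 3.6 and 3.8 can be checked in polynomial time after each change to a knowledge base. Alignment is a condition on pairs of rules. Saturation is a condition on single blocks in the aligned case and on pairs of rules in the binary case. Deleting rules preserves all these hypotheses.

These two theorems cannot be obtained by first completing the BKB. For instance, the rules $X=0\Rightarrow Y=0$ and $Y=1\Rightarrow X=1$ are aligned and stable, but the empty assignment is a deadlock. This also shows that weak stability, the necessary condition for completability in [16, Theorem 3.20], is not sufficient, since every stable BKB is weakly stable.

For incomplete BKBs, our results assert that a model exists. Other distributions may satisfy (1) and violate (2). We also do not give an exact condition for BKBs that are not aligned. Proposition 3.9 shows that such a condition cannot consist of testing the 0/1 weightings.

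## 4. Conclusions

For aligned BKBs, all weightings have a model exactly when all policies are satisfiable. Adding tolerance characterizes the existence of positive models for all strict weightings. Neither statement assumes stability or completeness.

The hypotheses of the theorem of Santos, Santos and Shimony can also be removed separately. Stability is never needed in the presence of the two completeness assumptions. Both completeness assumptions can be replaced by saturation when a stable BKB is aligned or binary, though not in general. Finally, a BKB is assignment completable exactly when it has no deadlock.
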